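# Pointwise Confidence Intervals Suffice for Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which guarantees from a regression procedure are needed to explore an MDP. Standard analyses require error bars that hold at all state-action pairs simultaneously and shrink along adversarially ordered data. We show that ordinary 90% *pointwise* confidence intervals for *i.i.d.* data are enough. Given any procedure whose intervals have average length $n^{-\beta}$ on $n$ samples, with $\beta\le 1/2$, our black-box reduction obtains regret $K^{1-\beta}$ over $K$ episodes. The overhead is polynomial in the horizon and polylogarithmic in $K$ and the number of actions, and the state space is arbitrary. As an application, we determine the minimax regret, up to such factors, for *every* convex symmetric function class that contains the Bellman backups. It is given by a sum of leverage scores, with no eluder dimension or covering number. The reduction also learns Markov equilibria of general-sum games at the same rate.

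## 1 Introduction

A reinforcement learning (RL) agent in a large state space estimates values by regression, and uses the uncertainty of these estimates to decide where to go next. Its data therefore depend on its earlier estimates. Much of RL theory is concerned with strengthening the guarantees of supervised learning until they survive this dependence.

Two strengthenings are standard. First, error bars must hold *simultaneously* at all state-action pairs, which costs a covering number. Second, they must shrink along *every sequence* of inputs. This is the requirement of KWIK learning (Li et al., 2011), and it is what the eluder dimension measures (Russo and Van Roy, 2013; Wang et al., 2020; Jin et al., 2021). The sharpest bounds of this kind scale as $\sqrt{\dim_E(\mathcal F)\log\mathcal N(\mathcal F)\,K}$ for a function class $\mathcal F$ (Agarwal et al., 2023; Zhao et al., 2024). They pay for the complexity of $\mathcal F$ twice, and can be vacuous even when regression over $\mathcal F$ is easy.

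This paper asks whether either strengthening is necessary. The closest earlier result is that of Liu et al. (2023), who control uncertainty only on the current policy's distribution. They still assume simultaneous optimism, and they turn an $n^{-1/2}$ estimation rate into sample complexity $\epsilon^{-3}$, or $\epsilon^{-4}$ with purely on-policy data. To our knowledge, no reduction from exploration to pointwise i.i.d. inference was known to preserve the rate.

**Contributions.** We give such a reduction (Theorem 1). Its only primitive is a procedure that, from i.i.d. data, returns intervals that cover the regression function at each fixed point with probability $9/10$. The regret depends on the procedure only through the average length of its intervals on the training distribution.

The reduction is nearly optimal for every convex symmetric class (Theorem 2). We prove upper and lower bounds that match up to factors polynomial in the horizon and $\log K$, when the number of actions is at least $K$ and at most polynomial in $K$. We also extend the reduction to equilibrium learning in Markov games (Theorem 3).

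The horizon dependence is $H^5$ at the parametric rate, which is worse than that of the best eluder-based algorithms where they apply. For games we bound sample complexity, not regret.

**Overview of techniques.** The main step turns intervals that are short under the data-collecting policy into intervals that are short under all policies. We treat the interval length as a bonus and run exponential weights on its bonus-to-go (Luo et al., 2021). As in Sherman et al. (2023), the bonus-to-go is overestimated by regression on fresh rollouts, separately from the estimation of the objective.

The usual analysis would need $\mathrm{poly}(1/\epsilon)$ policy updates, each with its own batch, and would lose the rate. We instead maintain an upper bound on the bonus reachable from each state, and use it as the softmax temperature at that state. A joint convexity argument shows that $O(H\log A)$ updates halve this bound at the initial state, down to the statistical error. Action elimination (Even-Dar et al., 2006) then gives low regret. A coupling argument shows that pointwise coverage suffices.

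### 1.1 Additional Related Work

**Reductions to supervised learning.** Golowich et al. (2024) separate exploration from plain regression computationally, and Rohatgi and Foster (2025) identify minimal regression oracles for block MDPs. Hu et al. (2026) use offline density estimation together with a planning oracle. Our primitive is a noisy, real-valued relative of reliable learning (Rivest and Sloan, 1988).

**Complexity measures.** Foster et al. (2021a) use disagreement coefficients for contextual bandits and block MDPs, and Foster et al. (2021b) introduce the decision-estimation coefficient. Their general upper bounds include the entropy of the class. For convex model classes, Foster et al. (2022) replace this entropy by the logarithm of the number of decisions. That covers finite-armed bandits, whereas our MDPs have infinitely many policies. Sample splitting makes pointwise intervals usable in linear and kernel contextual bandits (Auer, 2002; Valko et al., 2013). For games with function approximation, see Xie et al. (2020) and Jin et al. (2022).

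**Policy optimization.** Log-sum-exp backups are standard in entropy-regularized MDPs (Neu et al., 2017). Growing step sizes are known to give linear convergence of policy mirror descent with exact evaluation (Xiao, 2022). Our step sizes are learned separately at each state, and evaluation is accurate only on-policy.

## 2 Problem Setup

**Episodic MDPs.** An MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ of finite size $A\ge2$, and a horizon $H$. Each episode starts at an independent draw $s_1\sim\nu$. At step $h$ the agent picks $a_h$ and observes $(r_h,s_{h+1})$, drawn from an unknown law that depends on $(h,s_h,a_h)$. Rewards are nonnegative, and from any step and state onward they sum to at most $1$ almost surely. All functions are assumed measurable.

**Regression with pointwise intervals.** A *target* is a function $g(r,s')$ of one of the forms
$$V(s')\qquad\text{or}\qquad g_V(r,s'):=\tfrac12\big(r+V(s')\big),\qquad\text{where } V:\mathcal S\to[0,1].$$
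Its backup is $\mathbb P_hg(s,a):=\mathbb E[g(r_h,s_{h+1})\mid s_h=s,a_h=a]$. We write $d_h^\pi$ for the law of $(s_h,a_h)$ under a Markov policy $\pi$.

**Assumption 1.** The learner has a possibly randomized procedure $\mathsf{CI}$ that maps $h$ and $n$ labeled state-action pairs to functions $0\le\ell\le u\le1$ on $\mathcal S\times\mathcal A$. For all $h,n,\pi$ and targets $g$, if the input consists of i.i.d. copies of $(s_h,a_h,g(r_h,s_{h+1}))$ under $\pi$, then:

1. for each fixed $(s,a)$, $\ \Pr\big[\ell(s,a)\le\mathbb P_hg(s,a)\le u(s,a)\big]\ge 9/10$;
2. $\mathbb E\big[\mathbb E_{d_h^\pi}[u-\ell]\big]\le\varepsilon(n)$.

The learner need not know $\varepsilon$. The procedure may return $[0,1]$ where it has no information, and it may be wrong somewhere with probability one.

For example, suppose $(r_h,s_{h+1})$ follows a mixture of two unknown laws, whose weight is an unknown monotone function of a known real feature. Every backup is then monotone in that feature. This class has infinite eluder dimension and infinite sup-norm covering numbers, yet intervals are easy to build. Sort the sample together with the query, breaking ties at random, and average the $k$ labels on each side of the query. Return the interval between the two averages, padded by $3/\sqrt k$, or $[0,1]$ if a side has fewer than $k$ points. Chebyshev's inequality gives coverage. A fresh point has uniform rank, so $\varepsilon(n)=O(k/n+k^{-1/2})$, which is $O(n^{-1/3})$ for $k\approx n^{2/3}$.

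**Learning objective.** Let $V^\pi$ be the expected total reward of $\pi$, let $V^\star=\sup_\pi V^\pi$, and let $V_h^\star,Q_h^\star$ be the optimal value functions. A learner that plays $\pi^1,\dots,\pi^K$, with $K\ge2$, has regret
$$\mathrm{Reg}:=\sum_{k=1}^K\big(V^\star-V^{\pi^k}\big).$$

**Additional notation and definitions.** A *menu* $\mathcal U$ assigns a nonempty set $\mathcal U_h(s)\subseteq\mathcal A$ to each step and state. The set $\Pi(\mathcal U)$ consists of the Markov policies supported on it. For a step-$h$ function $F$ on $\mathcal S\times\mathcal A$, we write $F^\vee(s):=\max_{a\in\mathcal U_h(s)}F(s,a)$, where $\mathcal U$ is the current menu. Expectation over a trajectory of $\pi$ is denoted $\mathbb E^\pi$.

## 3 Algorithm and Main Result

Algorithm 1, **E**limination with **P**ointwise **I**ntervals (EPI), runs in phases of doubling length. Each phase computes upper and lower bounds on $Q^\star$ by backward induction, then removes the actions that these bounds rule out. Each backup is supplied by the subroutine $\mathsf{SBE}$ of Section 3.1, which collects its own data. The parameters are
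$$\delta=K^{-3}A^{-H},\qquad T=\lceil4H\log A\rceil,\qquad M=\lceil\log_2K\rceil,$$
and $L$, the least odd integer that is at least $23\log(1/\delta)$. A phase with batch size $n$ lasts $Nn$ episodes, where
$$N:=LMT\,H(H+1)=O\big(H^4\log^3(AK)\big).$$

> **Algorithm 1: EPI**
>
> Set $\mathcal U^1\equiv\mathcal A$. For $j=1,2,\dots$, until $K$ episodes have been played:
>
> 1. Set $n_j=2^{j-1}$ and $\overline V_{H+1}=\underline V_{H+1}=0$.
> 2. For $h=H,\dots,1$:
>    - $(\cdot,u)\leftarrow\mathsf{SBE}(h,g_{\overline V_{h+1}},\mathcal U^j,n_j)$; set $\overline Q_h=\min\{1,2u\}$ and $\overline V_h=\overline Q_h^\vee$.
>    - $(\ell,\cdot)\leftarrow\mathsf{SBE}(h,g_{\underline V_{h+1}},\mathcal U^j,n_j)$; set $\underline Q_h=\min\{1,2\ell\}$ and $\underline V_h=\underline Q_h^\vee$.
> 3. Set $\mathcal U_h^{j+1}(s)=\big\{a\in\mathcal U^j_h(s):\overline Q_h(s,a)\ge\min\{\underline V_h(s),\overline V_h(s)\}\big\}$.

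The minimum in the last line keeps the menus nonempty even when an interval is wrong.

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}]\le 2N+704\,H^3N\sum_{n\in\{1,2,4,\dots\},\ n\le K/N}n\,\varepsilon(n).$$
*In particular, if $\varepsilon(n)\le(D/n)^\beta$ with $D\ge1$ and $0<\beta\le1/2$, then*
$$\mathbb E[\mathrm{Reg}]=O\big(H^3(DN)^\beta K^{1-\beta}\big).$$
*For $\beta=1/2$ this is $O\big(H^5\sqrt{DK\log^3(AK)}\big)$.*

The algorithm makes $O(N\log K)$ calls to $\mathsf{CI}$, and all of its functions are evaluated on demand. To compute an action or a label at a state $s$, it evaluates the stored intervals at $(s,\cdot)$ and performs $\mathrm{poly}(A,H,\log K)$ further operations. No simulator or planning oracle is used.

### 3.1 Making intervals short under every policy

**S**oft **B**onus **E**xploration (SBE) returns an interval for $\mathbb P_hg$ whose expected length is small under every policy in $\Pi(\mathcal U)$. The function $C_i(s,a)$ bounds the expected length that can be reached at step $h$ from $(s,a)$ at step $i$. The function $B_i^t$ is an optimistic bonus-to-go.

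> **Algorithm 2: $\mathsf{SBE}(h,g,\mathcal U,n)$**
>
> Set $(\ell,u)\equiv(0,1)$ and $C_i\equiv1$ for $i\le h$. Repeat for $M$ epochs:
>
> 1. For $t=1,\dots,T$:
>    - Let $\pi^t_i(\cdot|s)$ be uniform on $\mathcal U_i(s)$ for $i>h$. For $i\le h$, let
>    $$\pi_i^t(a|s)\propto\mathbf 1\{a\in\mathcal U_i(s)\}\exp\Big(\sum_{t'<t}B_i^{t'}(s,a)\big/C_i^\vee(s)\Big).$$
>    - For $i=h,\dots,1$:
>      - if $i=h$, let $(\ell_h^t,u_h^t)\leftarrow\mathsf{Fit}(h,g,\pi^t,n)$ and $B_h^t=\min\{C_h,\,u_h^t-\ell_h^t\}$;
>      - if $i<h$, let $(\ell_i^t,u_i^t)\leftarrow\mathsf{Fit}(i,W_{i+1}^t,\pi^t,n)$ and $B_i^t=\min\{C_i,\,u_i^t\}$;
>      - set $W_i^t(s)=C_i^\vee(s)\log\sum_a\pi_i^t(a|s)\exp\big(B_i^t(s,a)/C_i^\vee(s)\big)$.
>    - Update $\ell\leftarrow\max\{\ell,\ell_h^t\}$ and $u\leftarrow\min\{u,u_h^t\}$.
> 2. For all $i\le h$, update $C_i\leftarrow\min\{C_i,\widetilde C_i\}$, where
> $$\widetilde C_i=\frac1T\sum_{t=1}^TB_i^t+\frac{h-i+1}{4H}\,C_i.$$
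>
> Return $(\ell,u)$.

By construction $0<C_i\le1$, $0\le B_i^t\le C_i$ and $0\le W_i^t\le C_i^\vee$. Hence the policies are well defined, and every $W_i^t$ is a target.

### 3.2 Amplifying the coverage probability

The procedure $\mathsf{Fit}(h,g,\pi,n)$ plays $\pi$ for $Ln$ new episodes and labels each pair $(s_h,a_h)$ by $g(r_h,s_{h+1})$. It runs $\mathsf{CI}$ independently on $L$ groups of $n$ episodes. It returns the pointwise median of the lower endpoints and the pointwise median of the upper endpoints.

## 4 The Convex Setting

Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be convex and symmetric, meaning $\mathcal F=-\mathcal F$. An MDP is *$\mathcal F$-complete* if there are known maps $x_h:\mathcal S\times\mathcal A\to\mathcal X$ such that, for every $h$ and target $g$, we have $\mathbb P_hg=f\circ x_h$ for some $f\in\mathcal F$. Up to scaling, this is the closedness assumption of Wang et al. (2020).

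For points $x_1,\dots,x_n\in\mathcal X$, with repetitions allowed, define the *leverage* of $x_i$ by
$$\lambda_i:=\sup\Big\{f(x_i): f\in\mathcal F,\ \sum_{j=1}^nf(x_j)^2\le1\Big\}.$$
Its square is a regularized sensitivity in the sense of Langberg and Schulman (2010). Let $\Lambda_{\mathcal F}(n)$ be the supremum of $\sum_i\lambda_i$ over all lists of at most $n$ points. The order of the points plays no role, in contrast to the eluder dimension.

**Theorem 2.** *Let $\mathcal F\subseteq[-1,1]^{\mathcal X}$ be convex and symmetric.*

*(a) There is a procedure $\mathsf{CI}$ with which Algorithm 1 satisfies, on every $\mathcal F$-complete MDP,*
$$\mathbb E[\mathrm{Reg}]=O\big(H^5\log^{3/2}(AK)\,\Lambda_{\mathcal F}(K)\big).$$

*(b) Suppose that $\mathcal F$ contains the constant $1$, and that $f(x)-f(x')\ge1$ for some $f\in\mathcal F$ and $x,x'\in\mathcal X$. For every $H$, every $A\ge K$ and every learner, there is an $\mathcal F$-complete MDP on which*
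$$\mathbb E[\mathrm{Reg}]\ge\frac{\Lambda_{\mathcal F}(K)}{232\,(1+\log K)}.$$

The algorithm in (a) runs in polynomial time given an oracle that maximizes $\sum_ic_if(x_i)$ over $\mathcal F$.

The theorem needs no Hilbert structure, but two Hilbert examples help to calibrate it.

- If $\mathcal F$ lies in a $d$-dimensional space, then $\lambda_i^2$ is at most the usual leverage score. Hence $\Lambda_{\mathcal F}(K)\le\sqrt{dK}$.
- If $\mathcal F$ lies in an RKHS ball of radius $R$, then $\lambda_i^2$ is at most twice the ridge leverage score with regularizer $R^{-2}$. Hence $\Lambda_{\mathcal F}(K)\le\sqrt{2d_{\rm eff}K}$, where $d_{\rm eff}$ is the largest value of $\mathrm{tr}\,G(G+R^{-2}I)^{-1}$ over Gram matrices $G$ of at most $K$ points.

The corresponding bounds from simultaneous confidence sets are at least linear in $d$ or $d_{\rm eff}$ (Jin et al., 2020; Yang et al., 2020), a gap highlighted for kernels by Vakili (2024). Some dependence on $A$ is unavoidable, since linear bandits with exponentially many actions have regret $\Omega(d\sqrt K)$ (Dani et al., 2008).

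## 5 The Multi-Agent Setting

Now let $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_m$ be the joint action set of $m$ players. Each player $p$ has her own rewards, normalized as before. Let $g_V^p$ be the target formed with her reward, and suppose Assumption 1 holds for all players' targets. A central learner controls the players during training.

A *deviation* $\varphi$ of player $p$ applies a map $\varphi_{h,s}:\mathcal A_p\to\mathcal A_p$ to her recommended action. For a joint Markov policy $\pi$, define
$$\mathrm{Gap}_p(\pi):=\sup_\varphi V_p^{\varphi\circ\pi}-V_p^\pi.$$
Correlated equilibria allow all maps. Coarse correlated and Nash equilibria allow constant maps, and Nash equilibria also require product policies. Fix one of these notions, and a measurable rule that selects such an equilibrium in each normal-form game.

> **Algorithm 3: EPI for games**
>
> Set $n=\lfloor K/(mN)\rfloor$ and $\widehat V_{p,H+1}=0$. For $h=H,\dots,1$:
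>
> 1. For each $p$, let $(\ell,\cdot)\leftarrow\mathsf{SBE}(h,g^p_{\widehat V_{p,h+1}},\mathcal A,n)$ and $\widehat Q_{p,h}=\min\{1,2\ell\}$.
> 2. Let $\widehat\pi_h(\cdot|s)$ be the selected equilibrium of the game $(\widehat Q_{p,h}(s,\cdot))_{p\le m}$.
> 3. Set $\widehat V_{p,h}(s)=\langle\widehat\pi_h(\cdot|s),\widehat Q_{p,h}(s,\cdot)\rangle$.

**Theorem 3.** *If $K\ge mN$, Algorithm 3 uses at most $K$ episodes, and for every player $p$,*
$$\mathbb E[\mathrm{Gap}_p(\widehat\pi)]\le88H^2\,\varepsilon\big(\lfloor K/(mN)\rfloor\big)+6H/K.$$

Apart from its effect on $\varepsilon$, the joint action set enters this bound only through $\log A=\sum_p\log|\mathcal A_p|$.

## 6 Analysis Overview

We describe the three main steps here. Complete proofs are in the appendices.

**Removing coverage failures.** We analyze an *ideal run*, in which every interval is widened just enough to contain the truth. The algorithm evaluates intervals only at states that it visits. Any policy visits a set of states with probability at most $A^{H-1}$ times that of the uniform policy, whose state distribution does not depend on the data. Pointwise failure probability $\delta$ therefore makes the real and ideal trajectories coincide with high probability.

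**Bounding the length under all policies.** The functions $C_i$ satisfy
$$C_h\ge u-\ell,\qquad C_i\ge\mathbb P_iC_{i+1}^\vee\quad(i<h).\tag{1}$$
Consequently, $\mathbb E_\nu C_1^\vee$ bounds the expected length under every policy in $\Pi(\mathcal U)$. Exponential weights at temperature $C_i^\vee(s)$ loses $C_i^\vee(s)\log A$ at state $s$. By (1), these losses add up to at most $H\log A\cdot\mathbb E_\nu C_1^\vee$ along any policy. The optimization error is thus a fraction of the quantity being reduced, and the updated functions $C^+$ obey
$$\mathbb E_\nu (C_1^{+})^\vee\le\tfrac12\,\mathbb E_\nu C_1^\vee+\frac1T\sum_t\mathbb E_\nu W_1^t.$$

**Bounding the soft bonus-to-go.** A log-sum-exp can exceed the corresponding average by a constant factor, which could compound over $H$ steps. We avoid this using $\psi(x,c)=c(e^{x/c}-1)$. This function turns the soft backup into an exact average over actions. Its joint convexity, together with (1), carries the bound through the transitions. The result is
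$$\mathbb E_\nu W_1^t\le e\sum_{i\le h}\mathbb E_{d_i^{\pi^t}}[u_i^t-\ell_i^t].$$
Each interval on the right is measured on its own training distribution, so Assumption 1 applies.

**Concluding the proof.** After $M$ epochs, a backup has error $O(H\varepsilon(n)+1/K)$ under every policy in the menu. Backward induction costs one factor of $H$ and elimination costs another. Summing over phases gives Theorem 1.

## A Analysis Preliminaries

The *ideal run* of Algorithm 1 or 3 replaces each output $(\ell,u)$ of $\mathsf{Fit}(h,g,\pi,n)$ by
$$\big(\min\{\ell,\mathbb P_hg\},\ \max\{u,\mathbb P_hg\}\big).$$
We call the output before this replacement *raw*. The schedule of calls is deterministic. Given the history before a call, its arguments are fixed and its episodes are i.i.d., so Assumption 1 applies conditionally.

**Lemma 1.** *Condition on the history before a call to $\mathsf{Fit}(h,g,\pi,n)$ in the ideal run. At each fixed $(s,a)$, the raw interval misses $\mathbb P_hg(s,a)$ with probability at most $\delta$. The widened interval satisfies $\mathbb E\big[\mathbb E_{d_h^\pi}[u-\ell]\big]\le8\varepsilon(n)+\delta$.*

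*Proof.* Fix $(s,a)$, let $y=\mathbb P_hg(s,a)$, and let $w$ be the average length of the $L$ intervals there. By Hoeffding's inequality, more than $L/4$ of them miss $y$ with probability at most $e^{-2L(0.15)^2}\le\delta$.

Fewer than $L/4$ of them are longer than $4w$. Outside the failure event, a strict majority therefore have upper endpoint in $[y,y+4w]$ and lower endpoint in $[y-4w,y]$. The medians lie in the same ranges, so the raw interval covers $y$ and has length at most $8w$. On the failure event the widened length is at most $1$. Take expectations and integrate over $d_h^\pi$. ∎

**Lemma 2 (Coupling).** *The real and ideal runs can be coupled with random sets $Z_1,\dots,Z_H\subseteq\mathcal S$ and a random variable $\xi$, with $\mathbb E\xi\le K^{-2}$, so that:*

1. *Every policy has probability at most $\xi$ of reaching $s_h\in Z_h$ for some $h$.*
2. *With probability at least $1-1/K$, the runs produce the same trajectories, and their step-$h$ functions and policies agree outside $Z_h$ for every $h$.*

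*Proof.* Let $\mu_h$ be the law of $s_h$ under the uniform policy. Comparing action probabilities shows that, for every policy and every set $Z$,
$$\Pr(s_h\in Z)\le A^{H-1}\mu_h(Z).$$
For a completed $\mathsf{Fit}$ call $c$ of the ideal run, made at step $h(c)$, let $Z^c$ be the set of states where its raw interval misses for some action. Lemma 1 and Fubini's theorem give $\mathbb E\,\mu_{h(c)}(Z^c)\le A\delta$. Define
$$Z_h=\bigcup_{c:\,h(c)=h}Z^c,\qquad\xi=A^{H-1}\sum_c\mu_{h(c)}(Z^c).$$
There are at most $K$ calls, so $\mathbb E\xi\le KA^H\delta=K^{-2}$, and the first claim holds.

Call an ideal episode *bad* if $s_{h(c)}\in Z^c$ for some call $c$ completed before it. Given the past, this has probability at most the part of the sum defining $\xi$ that comes from those calls. Hence some episode is bad with probability at most $K\,\mathbb E\xi\le1/K$.

Use the same random seeds in both runs. By inspection of the algorithms, the value at $s$ of any step-$h$ function, menu or policy is determined by the values at $(s,\cdot)$ of earlier step-$h$ outputs of $\mathsf{Fit}$. Suppose all raw outputs so far agree between the runs. Along an episode that is not bad, widening has changed none of the values used. The two runs then choose the same actions and compute the same label. They give $\mathsf{CI}$ the same inputs, so the next raw outputs agree as well. Induction proves the second claim. ∎

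## B Theorem Proofs

We first state the three lemmas on which the theorems rest. Lemma 3 is proved in Appendix C, and the other two in Appendix D.

**Lemma 3 (Uniformly short intervals).** *In the ideal run, the output of $\mathsf{SBE}(h,g,\mathcal U,n)$ satisfies $\ell\le\mathbb P_hg\le u$ everywhere. There is also a random variable $c$ such that*
$$\sup_{\pi\in\Pi(\mathcal U)}\mathbb E_{d_h^\pi}[u-\ell]\le c,\qquad\mathbb E\,c\le\gamma(n):=44H\varepsilon(n)+2/K.$$

**Lemma 4 (Intervals for convex classes).** *For $\mathcal F$-complete MDPs, Assumption 1 holds with $\varepsilon(n)=6\Lambda_{\mathcal F}(n+1)/(n+1)$.*

**Lemma 5 (Two-point bound).** *Let $J$ be a finite list of points, let $(f_i)_{i\in I}$ be a finite family in $\mathcal F$, and let $1\le\tau\le K$ be an integer. Suppose that*
$$\max_Jf_i-\min_Jf_i\ge\Delta\quad\text{for all }i\in I,\qquad\frac1{|I|}\sum_{i\in I}f_i(x)^2\le\frac4\tau\quad\text{for all }x\in J.$$
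*Then every learner has expected regret at least $\tau\Delta/48$ on one of the Bernoulli bandits with arms $J$ and means $\frac12\pm\frac1{12}f_i$.*

### B.1 Theorem 1 proof

Consider the ideal run, and let $r_h(s,a)$ denote the mean reward.

**Optimal actions survive.** Suppose $\mathcal U^j$ contains all maximizers of $Q_h^\star(s,\cdot)$ for all $h,s$, as it does for $j=1$. If $\underline V_{h+1}\le V^\star_{h+1}\le\overline V_{h+1}$, Lemma 3 gives
$$2\ell\le r_h+\mathbb P_h\underline V_{h+1}\le Q_h^\star\le r_h+\mathbb P_h\overline V_{h+1}\le2u.$$
Since $Q_h^\star\le1$, we obtain $\underline Q_h=2\ell\le Q_h^\star\le\overline Q_h$. Maximizing over the menu gives $\underline V_h\le V_h^\star\le\overline V_h$, so these inequalities hold for all $h$. An optimal action $a$ has $\overline Q_h(s,a)\ge V_h^\star(s)\ge\underline V_h(s)$, and so remains in $\mathcal U^{j+1}$.

**Surviving policies are nearly optimal.** For a completed phase $j$, define
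$$G_h=(\overline Q_h-\underline Q_h)^\vee,\qquad\Delta_h=\sup_{\pi\in\Pi(\mathcal U^j)}\mathbb E^\pi G_h(s_h),$$
with $G_{H+1}=0$ and $\Delta_{H+1}=0$. Note that $\overline V_h-\underline V_h\le G_h$. Let $w_h,w_h'$ be the lengths of the two intervals returned by $\mathsf{SBE}$ at step $h$, and let $c_h,c_h'$ be their bounds from Lemma 3. Then
$$\overline Q_h-\underline Q_h\le2w_h+2w_h'+\mathbb P_hG_{h+1}.$$
Given $\pi\in\Pi(\mathcal U^j)$, change its step-$h$ action to a maximizer in the definition of $G_h$. The new policy is still in $\Pi(\mathcal U^j)$ and has the same law of $s_h$. Taking expectations under it gives $\Delta_h\le2c_h+2c_h'+\Delta_{h+1}$. Hence $\mathbb E\Delta_h\le4(H-h+1)\gamma(n_j)$.

If $a\in\mathcal U_h^{j+1}(s)$, then $\overline Q_h(s,a)\ge\underline V_h(s)$, so
$$V_h^\star(s)-Q_h^\star(s,a)\le\overline V_h(s)-\underline Q_h(s,a)\le(\overline V_h-\underline V_h)(s)+(\overline Q_h-\underline Q_h)(s,a)\le2G_h(s).$$
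Every $\pi\in\Pi(\mathcal U^{j+1})\subseteq\Pi(\mathcal U^j)$ therefore satisfies
$$V^\star-V^\pi=\sum_h\mathbb E^\pi\big[V_h^\star(s_h)-Q_h^\star(s_h,a_h)\big]\le2\sum_h\Delta_h.$$
The right side has expectation at most $8H^2\gamma(n_j)=352H^3\varepsilon(n_j)+16H^2/K$.

**Summing over phases.** A step-$h$ call to $\mathsf{SBE}$ uses $MThLn$ episodes, so phase $j$ uses $Nn_j$. The first phase has regret at most $N$. Phase $j+1$ starts only if $n_j\le K/N$. It lasts at most $2Nn_j$ episodes and plays only policies in $\Pi(\mathcal U^{j+1})$. The ideal expected regret is thus at most
$$N+16H^2+704H^3N\sum_{j:\,n_j\le K/N}n_j\varepsilon(n_j).$$
In either run, expected regret equals $KV^\star$ minus the expected collected reward. By Lemma 2 the two values differ by at most $1$. Since $16H^2+1\le N$, the first claim follows.

For the second claim, if $N\le K$, sum the geometric series and use $N\le N^\beta K^{1-\beta}$. If $N>K$, use $\mathrm{Reg}\le K$. ∎

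### B.2 Theorem 2 proof

Write $\Lambda=\Lambda_{\mathcal F}$, which is nondecreasing.

**Part (a).** Repeating each point $k$ times and dividing the feasible functions by $\sqrt k$ shows that
$$\Lambda(kn)\ge\sqrt k\,\Lambda(n).\tag{2}$$
Completeness for the target $V\equiv1$ gives $\Lambda(1)=1$, so $\Lambda(K)\ge\sqrt K$. If $K<2N$, the regret is at most $K\le\sqrt{2N}\Lambda(K)$, which suffices.

Otherwise, take $n\le K/N$ and apply (2) to $2n$ with $k=\lfloor K/(2n)\rfloor\ge K/(4n)$. Lemma 4 gives
$$n\varepsilon(n)\le6\Lambda(2n)\le12\sqrt{n/K}\,\Lambda(K).$$
The sum in Theorem 1 is therefore $O(\Lambda(K)/\sqrt N)$. Also $2N\le\sqrt{2NK}\le\sqrt{2N}\Lambda(K)$. The regret is $O(H^3\sqrt N\Lambda(K))$, as claimed.

**Part (b).** Embed a bandit of Lemma 5 in a one-state MDP with zero rewards after step $1$. Repeat arms to obtain exactly $A$ actions, which preserves the hypotheses of the lemma. Each backup is either a constant in $[0,1]$ or has the form $\frac14+\frac v2\pm\frac1{24}f_i$ with $v\in[0,1]$. Both lie in $\mathcal F$ by convexity and symmetry, so the MDP is $\mathcal F$-complete.

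Fix a learner, and let $\mathcal R$ be its largest expected regret over the finitely many instances constructed below. First apply Lemma 5 with the points $x,x'$ of the hypothesis, the single function $f/\sqrt K$, and $\tau=K$. This gives
$$48\mathcal R\ge\sqrt K.\tag{3}$$

Next choose $n\le K$ points $x_i$ and functions $f_i\in\mathcal F$ such that
$$\sum_jf_i(x_j)^2\le1\ \text{ for all }i,\qquad\sum_if_i(x_i)\ge\Lambda(K)/2.$$
Order them so that $f_i(x_i)$ is nonincreasing. Since $\sum_{\tau\le K}1/\tau\le1+\log K$, some $\tau\le n$ satisfies
$$\tau f_\tau(x_\tau)\ge\frac{\Lambda(K)}{2(1+\log K)}.$$
Let $I=\{j\le\tau:\sum_{i\le\tau}f_i(x_j)^2\le2\}$. These $\tau$ sums total at most $\tau$, so $|I|\ge\tau/2$.

Take $J=(x_j)_{j\in I}$ and the family $(f_i)_{i\in I}$. The second hypothesis of Lemma 5 holds because $2/|I|\le4/\tau$. For $i\in I$ we have $\max_Jf_i\ge f_\tau(x_\tau)$ and $\min_Jf_i\le|I|^{-1/2}\le\sqrt{2/\tau}$. Therefore
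$$48\mathcal R\ge\frac{\Lambda(K)}{2(1+\log K)}-\sqrt{2K}.$$
Add $\sqrt2$ times (3), and use $96(1+\sqrt2)\le232$. ∎

### B.3 Theorem 3 proof

The algorithm uses $mNn/2\le K$ episodes. Consider the ideal run, fix a player, and omit her index.

If $\widehat V_{h+1}\le V_{h+1}^{\widehat\pi}$, then $2\ell\le r_h+\mathbb P_h\widehat V_{h+1}\le Q_h^{\widehat\pi}\le1$. Thus $\widehat Q_h=2\ell$ and $\widehat V_h\le V_h^{\widehat\pi}$. By backward induction, the residual $e_h:=r_h+\mathbb P_h\widehat V_{h+1}-\widehat Q_h$ satisfies $0\le e_h\le2(u-\ell)$ at every step.

For any joint Markov policy $\pi$, telescoping gives
$$V^\pi-\mathbb E_\nu\widehat V_1=\sum_h\mathbb E^\pi e_h(s_h,a_h)+\sum_h\mathbb E^\pi\big[\widehat Q_h(s_h,a_h)-\widehat V_h(s_h)\big].$$
The first sum lies in $[0,2\sum_hc_h]$, with $c_h$ from Lemma 3. The second is zero for $\pi=\widehat\pi$. It is nonpositive for $\pi=\varphi\circ\widehat\pi$, because $\widehat\pi_h(\cdot|s)$ is a stage equilibrium. Hence the ideal expected gap is at most $2H\gamma(n)=88H^2\varepsilon(n)+4H/K$.

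On the event in part 2 of Lemma 2, the real and ideal outputs agree outside the sets $Z_h$. By part 1, their values differ by at most $\xi$, and this remains true after applying any common deviation. Their gaps thus differ by at most $2\xi$. Passing to the real run costs at most $1/K+2\mathbb E\xi\le2/K$. ∎

## C Soft Bonus Exploration Proofs

Throughout this section we work in the ideal run, where every output of $\mathsf{Fit}$ contains its backup everywhere. Fix an epoch that starts with (1) satisfied, and let $w_i^t=u_i^t-\ell_i^t$.

For $i<h$, we have $\mathbb P_iW_{i+1}^t\le\mathbb P_iC_{i+1}^\vee\le C_i$ and $\ell_i^t\le\mathbb P_iW_{i+1}^t\le u_i^t$. The definition of $B_i^t$ then gives
$$\mathbb P_iW_{i+1}^t\le B_i^t\le\mathbb P_iW_{i+1}^t+w_i^t.\tag{4}$$

**Lemma 6.** *The updated functions $C_i^+=\min\{C_i,\widetilde C_i\}$ satisfy (1) for the updated $(\ell,u)$. Moreover,*
$$(C_1^+)^\vee\le\frac12C_1^\vee+\frac1T\sum_tW_1^t.$$

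*Proof.* The quantity $\exp(W_i^t(s)/C_i^\vee(s))$ is the ratio of consecutive normalizing constants of the exponential weights at $s$. Telescoping gives
$$\sum_tW_i^t(s)=C_i^\vee(s)\log\Bigg(\frac1{|\mathcal U_i(s)|}\sum_{a\in\mathcal U_i(s)}e^{\sum_tB_i^t(s,a)/C_i^\vee(s)}\Bigg)\ge\Big(\sum_tB_i^t\Big)^{\!\vee}(s)-C_i^\vee(s)\log A.$$
Since $(\log A)/T\le1/(4H)$, it follows that
$$\widetilde C_i^\vee\le\frac1T\sum_tW_i^t+\frac{h-i+2}{4H}\,C_i^\vee.\tag{5}$$
At $i=1$ the last coefficient is at most $1/2$, which proves the stated inequality.

For $i<h$, apply $\mathbb P_i$ to (5) at step $i+1$, and then use (4) and (1):
$$\mathbb P_i\widetilde C_{i+1}^\vee\le\frac1T\sum_tB_i^t+\frac{h-i+1}{4H}\,C_i=\widetilde C_i.$$
Hence $\mathbb P_i(C_{i+1}^+)^\vee\le\min\{\mathbb P_iC_{i+1}^\vee,\ \mathbb P_i\widetilde C_{i+1}^\vee\}\le C_i^+$.

Finally, the updated length $u-\ell$ is at most $C_h$ and at most every $w_h^t$. It is therefore at most every $B_h^t$, and so at most $C_h^+$. ∎

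**Lemma 7.** *For every $t$, $\ \mathbb E_\nu W_1^t\le e\sum_{i\le h}\mathbb E_{d_i^{\pi^t}}[w_i^t]$.*

*Proof.* Omit $t$, and let $\psi(x,c)=c(e^{x/c}-1)$ for $x\ge0$ and $c>0$. We use three properties of $\psi$.

- It is jointly convex, being the perspective of $e^x-1$.
- It is nonincreasing in $c$, since $\partial_c\psi=(1-z)e^z-1\le0$ with $z=x/c$.
- It satisfies $\psi(0,c)=0$, and $\partial_x\psi\in[1,e]$ for $0\le x\le c$.

Let $\Psi_i(s)=\psi(W_i(s),C_i^\vee(s))$. The definition of $W_i$ says exactly that
$$\Psi_i(s)=\sum_a\pi_i(a|s)\,\psi\big(B_i(s,a),C_i^\vee(s)\big).\tag{6}$$
Fix $i<h$ and $a\in\mathcal U_i(s)$. Both $B_i(s,a)$ and $\mathbb P_iC_{i+1}^\vee(s,a)$ are at most $C_i(s,a)\le C_i^\vee(s)$. Using (4), monotonicity in $c$, and Jensen's inequality, in that order,
$$\begin{aligned}
\psi\big(B_i(s,a),C_i^\vee(s)\big)&\le\psi\big(\mathbb P_iW_{i+1}(s,a),\,C_i^\vee(s)\big)+e\,w_i(s,a)\\
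&\le\psi\big(\mathbb P_iW_{i+1}(s,a),\,\mathbb P_iC_{i+1}^\vee(s,a)\big)+e\,w_i(s,a)\\
&\le\mathbb P_i\Psi_{i+1}(s,a)+e\,w_i(s,a).
\end{aligned}$$
For $i=h$, the left side is at most $eB_h(s,a)\le e\,w_h(s,a)$. Substitute these bounds in (6), unroll along $\pi$, and use $W_1\le\Psi_1$. ∎

*Proof of Lemma 3.* The output is an intersection of intervals that contain $\mathbb P_hg$, so it contains $\mathbb P_hg$. Property (1) holds initially and is preserved by Lemma 6.

Let $c$ be the final value of $\mathbb E_\nu C_1^\vee$. For any $\pi\in\Pi(\mathcal U)$, property (1) gives
$$\mathbb E_{d_h^\pi}[u-\ell]\le\mathbb E^\pi C_h^\vee(s_h)\le\mathbb E^\pi C_{h-1}^\vee(s_{h-1})\le\dots\le c.$$
By Lemmas 6, 7 and 1, each epoch satisfies
$$\mathbb E\big[\mathbb E_\nu(C_1^+)^\vee\big]\le\tfrac12\,\mathbb E\big[\mathbb E_\nu C_1^\vee\big]+eH\big(8\varepsilon(n)+\delta\big).$$
After $M$ epochs, $\mathbb Ec\le2^{-M}+2eH(8\varepsilon(n)+\delta)$. The claim follows from $2^{-M}\le1/K$, $16e\le44$ and $2eH\delta\le1/K$. ∎

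## D Convex Class Lemmas

*Proof of Lemma 4.* We use the bias-aware linear estimators of Donoho (1994). Given training features $x_1,\dots,x_n$, labels $y_1,\dots,y_n$ and a query feature $x$, define
$$R(\alpha)=\|\alpha\|_2+\sup_{f\in\mathcal F}\Big|f(x)-\sum_i\alpha_if(x_i)\Big|,\qquad\alpha\in\mathbb R^n.$$
Let $\alpha$ be the minimizer of least norm. Return the endpoints $\sum_i\alpha_iy_i\pm2R(\alpha)$, clipped to $[0,1]$.

**Coverage.** Condition on the training state-action pairs. The labels are then independent, have variance at most $1/4$, and have means $f^\star(x_i)$ for some $f^\star\in\mathcal F$ that represents the backup. By Chebyshev's inequality, $|\sum_i\alpha_i(y_i-f^\star(x_i))|\le2\|\alpha\|_2$ with probability at least $15/16$. On this event the interval contains $f^\star(x)$.

**Length.** Let $\Gamma$ be the closure of $\{(f(x),f(x_1),\dots,f(x_n)):f\in\mathcal F\}$. This set is compact, convex and symmetric. By the minimax theorem,
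$$\min_\alpha R(\alpha)=\min_\alpha\ \max_{(z_0,z)\in\Gamma,\ \|v\|_2\le1}\big(z_0-\langle\alpha,z-v\rangle\big)=\max\{z_0:(z_0,z)\in\Gamma,\ \|z\|_2\le1\}.$$
A feasible point on the right has $z_0^2+\|z\|_2^2\le2$. Approximating it by members of $\mathcal F$ and rescaling shows that $z_0\le\sqrt2\,\lambda_{n+1}$, where $\lambda_{n+1}$ is the leverage of $x$ in the list $(x_1,\dots,x_n,x)$.

For a fresh query from the training distribution, this list is exchangeable. Hence $\mathbb E\lambda_{n+1}\le\Lambda_{\mathcal F}(n+1)/(n+1)$. The length is at most $4R(\alpha)\le6\lambda_{n+1}$, which proves the lemma. ∎

**Running time.** The function $R$ is convex and $(1+\sqrt n)$-Lipschitz. Since $R(0)\le1$, it has a minimizer in the unit ball. One linear optimization over $\mathcal F$ gives its value and a subgradient, so projected subgradient descent reaches accuracy $1/n$ in $\mathrm{poly}(n)$ steps. Coverage holds for any $\alpha$ chosen without the labels. The approximation adds at most $4/n$ to $\varepsilon(n)$, which changes only the constant in Theorem 2(a).

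*Proof of Lemma 5.* We may assume $\Delta>0$. Regret is nonnegative in every round, so it suffices to consider the first $\tau$ rounds. Let $P_{\pm i}$ be the law of these rounds under means $\frac12\pm\frac1{12}f_i$, and let $P_0$ be their law when all means equal $\frac12$.

For $|z|\le1/4$, we have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+z))\le4z^2$. The chain rule gives
$$\mathrm{KL}(P_0\|P_{\pm i})\le\frac1{36}\sum_{k\le\tau}\mathbb E_0f_i(a_k)^2.$$
The average of the right side over $i\in I$ is at most $1/9$. Fix an index $i$ for which it is at most $1/9$. By Pinsker's inequality and the triangle inequality,
$$\mathrm{TV}(P_{+i},P_{-i})\le2/\sqrt{18}\le1/2.$$

Let $\Delta_i=\max_Jf_i-\min_Jf_i$, and define
$$Y=\frac1{\tau\Delta_i}\sum_{k\le\tau}\big(\max_Jf_i-f_i(a_k)\big)\in[0,1].$$
The expected regrets of the two instances over these rounds sum to
$$\frac{\tau\Delta_i}{12}\big(\mathbb E_{+i}Y+1-\mathbb E_{-i}Y\big)\ge\frac{\tau\Delta}{24}.$$
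One of them is therefore at least $\tau\Delta/48$. ∎
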